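# HOW MUCH CAN MIXING NORMS GAIN? SHARP WORST-CASE BOUNDS FOR MULTINORMSTEP WITH EXACT GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MultiNormStep (MN-step) replaces the single $\ell_p$ ball of steepest descent by a weighted mixture of $\ell_p$ norms. We determine what the mixture is worth, with exact gradients, on functions of $n$ variables that are smooth in the mixed norm. The competitors are all *homogeneous* coordinatewise optimizers with nonnegative steps and momentum weights. They include SGD, signSGD, PowerStep with any schedule of exponents, and AdamW with zero stabilizer. For every choice of weights and every horizon below $n$, we find their optimal convex rate up to absolute constants. For the sigmoid weights at radius $\sqrt n$, one convex function holds all of them at constant error for $n^{(2-\sqrt2)/4}\approx n^{0.146}$ iterations, even if they are tuned in hindsight. On that function, an MN-step with suitable momentum, scale and weight decay has error $O(1/T)$. The exponent is optimal: for any weights, averages of $\ell_p$ steps match the MN-step guarantee with this factor more gradients. For nonconvex functions and deterministic methods that see only gradients, the sharp factor is $n^{1/4}$. Both lower bounds extend to Schatten-$p$ steps and exact Muon.

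## 1 INTRODUCTION

Many optimizers for language models are steepest descent in some norm. SGD uses $\ell_2$, signSGD uses $\ell_\infty$, PowerStep uses $\ell_p$ (Lu et al., 2026), and Muon uses the spectral norm (Jordan et al., 2024; Bernstein & Newhouse, 2024). MultiNormStep (Anonymous, 2026) proposes to use many exponents at once, through the trust region

$$\sum_{i=1}^n\phi(|\Delta_i|)\le\rho,\qquad \phi(s)=\sum_{p\ge2}w_ps^p,\qquad w_p\ge0. \tag{1}$$

Its main instance, SigmoidStep, takes $w_p=1/p$. That paper attributes its empirical gains to the mixture, and lists learning the weights as future work.

Its convergence theorem assumes Euclidean smoothness and shows no advantage over a single norm. Such an advantage is not obvious. A competitor can tune $p$, change it at every step, or add updates with different exponents. If an advantage survives all this, other weights might give a larger one.

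We settle both questions in the worst case, judging each mixture on the functions that are smooth in its own norm. One explicit quantity $\Gamma(T)\ge1$, computed from the weights, governs the answer (Table 1).

Table 1: Rates after $T$ iterations with exact gradients, up to absolute constants and with unit problem parameters. $N$ and $\Gamma$ are defined in §3.1. The convex row assumes $T<n$. The nonconvex row concerns deterministic methods that see only gradients.

| criterion | MN-step guarantee | best homogeneous method | largest factor in iterations |
|---|---|---|---|
| convex, $f-f^\star$ | $\dfrac1{TN(T)^2}$ | $\min\Big\{1,\dfrac{\Gamma(T)^2}{TN(T)^2}\Big\}$ | $n^{(2-\sqrt2)/4}$ |
| nonconvex, $\Vert\nabla f\Vert_*^2$ | $\dfrac1T$ | $\min\Big\{1,\dfrac{\Gamma(1)^2}{T}\Big\}$ | $n^{1/4}$ |

**Contributions.**

- **A lower bound that survives tuning.** For each mixture and horizon $T<n$, one convex function is hard for every homogeneous trajectory. Averaged $\ell_p$ steps with a fixed exponent match the bound (§3.2).
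- **The limit of weight design.** The sigmoid weights at radius $\sqrt n$ attain both factors in Table 1. No weights exceed them by more than a constant (§3.3, §3.4).
- **The scale rule matters.** At that radius, the published rule $\lambda=\mathrm{RMS}(g)$, pooled over all coordinates, loses the whole nonconvex factor $n^{1/4}$ (§4).

## 2 RELATED WORK

**Choosing and switching norms.** Pethick (2026) compares upper bounds for different Schatten exponents, and Massena et al. (2026) adapt the exponent during training. Martínez-Rubio & Orabona (2026) match the best guarantee in a finite list of norms. The closest separation we know is that of Gupta et al. (2026) for online learning. There, block norms beat both Euclidean and entropic mirror descent with standard step sizes, by a factor $\tilde\Omega(n^{1/4})$ in regret. Our setting is smooth optimization. Our convex separation holds against all exponents and all tunings, and it has a matching converse.

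**Lower bounds.** We build on the maximum of shifted coordinates of Nemirovski & Yudin (1983), its local smoothing by Guzmán & Nemirovski (2015), and entropy smoothing (Nesterov, 2005). Zero-respecting methods were formalized by Carmon et al. (2020). These constructions hide useful coordinates. Ours hides a penalty on coordinates that homogeneous updates are forced to move. Our nonconvex bounds use the known device of a gradient that is constant along the iterates, which Zhang & Lin (2026) recently applied to NorMuon.

**Upper bounds.** Both potentials of the MN-step paper also appear in nonlinear preconditioning (Oikonomidis et al., 2025). We use optimistic online-to-batch conversion (Rakhlin & Sridharan, 2013; Cutkosky, 2019; Joulani et al., 2020) and acceleration by uniform convexity (Nemirovski & Nesterov, 1985; d'Aspremont et al., 2018). Our matching method randomly reweights past gradients, an idea found in van Erven et al. (2014) and Wei (2026). We analyze it through smoothed potentials (Abernethy et al., 2014) and obtain a bound of AdaGrad type (Duchi et al., 2011).

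## 3 RESULTS: THE PRICE OF A HOMOGENEOUS UPDATE

### 3.1 Preliminaries and motivation

**The mixed norm.** Let $n\ge2$ and $c_p=(w_p/\rho)^{1/p}$ for integers $p\ge2$. Assume $0<\sup_pc_p<\infty$, and rescale the variable so that this supremum is 1. Put

$$\Omega(x)=\sum_p(c_p\|x\|_p)^p,\qquad \|x\|=\sup_pc_p\|x\|_p,\qquad N(k)=\sup_pc_pk^{1/p}\quad(\text{real }k\ge1).$$

The ball (1) is $\{\Omega\le1\}$. Its gauge lies between $\|x\|$ and $2\|x\|$, because $\|x\|\le1$ implies $\Omega(x/2)\le1/2$. We work with $\|\cdot\|$ and its dual $\|\cdot\|_*$.

The function $F(s)=\log N(e^s)$ is convex, with $F(0)=0$ and slopes in $[0,1/2]$. For a single norm it is linear. We measure its departure from linearity, for $1\le T<n$, by

$$\boxed{u_T=\frac{\log N(n/T)}{\log(n/T)},\qquad \Gamma(T)=\max_{T\le k\le n}\Big(\frac kT\Big)^{u_T}\frac{N(T)}{N(k)}.} \tag{2}$$

Write $D(T)=\Gamma(T)/N(T)$. The letters $c,C$ denote positive absolute constants.

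**Function classes.** A function on $\mathbb R^n$ is $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. The class $\mathcal F_{\rm cvx}(L,R)$ consists of the convex $L$-smooth functions with a minimizer of norm at most $R$. The class $\mathcal F(L,\Delta_f)$ consists of the $L$-smooth functions with $f(0)-\inf f\le\Delta_f$. All methods start at $x_1=0$, and $g_t=\nabla f(x_t)$.

**Homogeneous trajectories.** A *homogeneous step* based on $g_1,\dots,g_t$ is a vector with entries $H(-g_{1,i},\dots,-g_{t,i})$. The function $H:\mathbb R^t\to\mathbb R$ is the same for all coordinates and satisfies, for some real $\beta$,

$$H(0)=0,\qquad H\ge0\text{ on }[0,\infty)^t,\qquad H(\kappa s)=\kappa^\beta H(s)\quad(\kappa>0).$$

A trajectory is *homogeneous* if each $x_{t+1}$ is a finite sum of such steps. Each summand may have its own $H$ and $\beta$, chosen with full knowledge of $f$.

A *power step* is the special case $-\eta\operatorname{sign}(m)|m|^\beta$, where $\eta\ge0$, $\beta\in[0,1]$, and $m$ is a nonnegative combination of past gradients. This is the $\ell_p$ direction for $\beta=1/(p-1)$. A *power method* forms its iterates as finite sums of power steps.

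Homogeneous trajectories include SGD, signSGD, Lion and PowerStep, as well as AdaGrad and Adam with zero stabilizer (with $0/0=0$). They allow global normalization, iterate averaging, and weight decay by factors in $[0,1]$. They do not cover a positive Adam stabilizer or separate normalizers for different rows.

The MN-step direction is $-\operatorname{sign}(m)h(|m|/\lambda)$, with $h=(\phi^*)'$. For the sigmoid weights $h(s)=s/(1+s)$, which is not homogeneous. Both kinds of trajectory are *zero-respecting*: a coordinate stays zero until some gradient is nonzero there.

**Why homogeneity costs something.** Take a gradient with a few large entries, a block of medium entries, and very many small entries. Suppose that only the medium block leads to the minimizer. A large $\beta$ overshoots on the large entries, and a small $\beta$ overshoots on the small ones. Adding such steps does not help, because each coordinate always moves in the same direction. The sigmoid link can cap the large entries while remaining linear on the small ones.

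### 3.2 The convex rate for every choice of weights

**Theorem 1** (Optimal homogeneous rate)**.** *Fix any weights and radius, and an integer $1\le T<n$. Let*

$$E(T)=LR^2\min\Big\{1,\frac{\Gamma(T)^2}{TN(T)^2}\Big\}.$$

*(a) There is one $f\in\mathcal F_{\rm cvx}(L,R)$ on which every homogeneous trajectory has $f(x_t)-f^\star\ge cE(T)$ for all $t\le T$.*

*(b) There is a deterministic power method, with one fixed exponent, for which $f(x_T)-f^\star\le CE(T)$ on all of $\mathcal F_{\rm cvx}(L,R)$.*

The method in (b) knows the norm, $L$, $R$ and $T$. Each iteration evaluates one gradient and averages power steps over many momentum buffers. We count only gradients.

The following benchmark is obtained by standard techniques.

**Proposition 1** (MN-step benchmark)**.** *For any weights and radius and any $T\ge1$, the MN-step with the momentum, fixed scale $\lambda$ and weight decay of App. C.2 satisfies*

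$$f(x_T)-f^\star\le\frac{81LR^2}{TN(T)^2}\qquad\text{on }\mathcal F_{\rm cvx}(L,R).$$

*For $T\le n$, one function in this class keeps the error of every zero-respecting trajectory at least $cLR^2/(TN(T)^2)$ for all $t\le T$.*

### 3.3 The sigmoid weights are extremal

Define

$$\alpha(\tau)=\frac{(1-2\tau)_+^2}{4(1-\tau)},\qquad \tau_\star=\frac{2-\sqrt2}4.$$

The function $\alpha$ is nonincreasing on $[0,1)$, and $\alpha(\tau_\star)=\tau_\star$.

**Theorem 2** (Largest convex gain)**.**

*(a) For all weights and radii, and $T=n^\tau$ with $0\le\tau<1$, we have $\Gamma(T)^2\le n^{\alpha(\tau)}$. For $w_p=1/p$ and $\rho=\sqrt n$, we have $\Gamma(T)^2\ge n^{\alpha(\tau)}/\sqrt2$.*

*(b) For $w_p=1/p$ and $\rho=\sqrt n$, there is $f\in\mathcal F_{\rm cvx}(L,R)$ on which every homogeneous trajectory has error at least $cLR^2$ at all times $t\le n^{\tau_\star}$. On this function the SigmoidStep of Proposition 1 has error at most $81LR^2/T$ for every horizon $T$.*

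*(c) For all weights and radii, and integers $T\le n$, a power method with $T\lceil n^{\tau_\star}\rceil$ iterations has error at most $CLR^2/(TN(T)^2)$ on $\mathcal F_{\rm cvx}(L,R)$.*

By (c) and Proposition 1, no other weights and no other zero-respecting method can raise the exponent in (b). Part (a) also shows that the worst-case advantage is only a constant when $\sqrt n\le T<n$.

### 3.4 Nonconvex convergence

Here a *deterministic homogeneous method* is a rule that maps each gradient history to a next iterate, which is a finite sum of homogeneous steps based on that history.

**Theorem 3** (Nonconvex rate)**.** *Fix any weights and radius, $n\ge3$ and $T\ge1$. For every deterministic homogeneous method there is $f\in\mathcal F(L,\Delta_f)$ with*

$$\min_{t\le T}\|\nabla f(x_t)\|_*^2\ \ge\ cL\Delta_f\min\{1,\Gamma(1)^2/T\}.$$

*Steepest descent in $\ell_p$ with $p=1/u_1$ matches this bound, with constant 2. Steepest descent on the ball (1) guarantees $8L\Delta_f/T$.*

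By Theorem 2(a), the largest value of $\Gamma(1)^2$ is $\Theta(n^{1/4})$. In this theorem the hard function depends on the method.

### 3.5 The matrix face

For $n\times n'$ matrices with $n\le n'$, apply $\|\cdot\|$ to the singular values. A *spectral power step* is $-\eta U\Sigma^\beta V^\top$, where $U\Sigma V^\top$ is the compact SVD of a nonnegative combination of past gradients. The case $\beta=0$ is Muon with exact orthogonalization.

**Corollary 1.** *The lower bounds of Theorems 1(a), 2(b) and 3 hold for iterates that are finite sums of spectral power steps. The upper bounds of Proposition 1 and Theorem 3 hold for the corresponding matrix methods.*

We do not prove Theorem 1(b) for matrices. Thus $1/4$ is the sharp nonconvex exponent there, while the convex exponent is at least $\tau_\star$.

## 4 DISCUSSION: THE RADIUS AND THE SCALE

**The radius.** For the sigmoid weights and $\rho\ge1$, we have $N(k)=\sup_p(k/(p\rho))^{1/p}$. Hence

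$$\max\{1,\sqrt{k/(2\rho)}\}\ \le\ N(k)\ \le\ \max\{1,\sqrt{k/\rho}\}. \tag{3}$$

Anonymous (2026, App. F.2) calibrates $\lambda$ from a radius proportional to $n$. Since $\Gamma(T)\le N(n/T)$, the gain at such a radius is bounded by a constant. A polynomial gain needs a smaller radius.

**The scale.** On a smaller ball the published scale rule is costly. That rule uses heavy-ball momentum and takes $\lambda^2$ to be a bias-corrected moving average of the mean squared gradient.

**Proposition 2** (Cost of the RMS rule)**.** *Let $w_p=1/p$, and let $\rho$ be an integer with $1\le\rho\le n/81$. Run SigmoidStep with this rule, pooled over all coordinates, with nonnegative learning rates chosen deterministically from the gradient history. For every $T$ there is $f\in\mathcal F(L,\Delta_f)$ with*

$$\min_{t\le T}\|\nabla f(x_t)\|_*^2\ \ge\ cL\Delta_f\min\{1,\sqrt{n/\rho}\,/\,T\}.$$

At $\rho=\sqrt n$ the loss is $n^{1/4}$, the same as for the best single norm. By Theorem 3, solving the constraint (1) for $\lambda$ at each step and using the steepest-descent step length removes it.

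## 5 CONCLUSION

With exact gradients, mixing norms gives a polynomial advantage that no schedule of homogeneous updates reproduces. On functions smooth in the mixed norm, the largest factor is $n^{(2-\sqrt2)/4}$ in the convex case. It is $n^{1/4}$ in the nonconvex case, against deterministic methods that see only gradients. The sigmoid weights already attain both. These are worst-case statements with unoptimized constants, and they do not explain the reported pretraining gains. Stochastic gradients, row-pooled scales, a matching convex method with one power step per gradient, and the sharp convex exponent for matrices remain open.

## REFERENCES

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

Anonymous. MultiNormStep: Leaving the corner of steepest descent. Submission to ICLR 2027, 2026.

J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

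Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

A. d'Aspremont, C. Guzmán, and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM Journal on Optimization*, 2018.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

S. Gupta, J. Moondra, and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. *ICML*, 2020.

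L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

Y. Lu, D. Fan, S. Zhang, and Y. Tian. PowerStep: Memory-efficient adaptive optimization via $\ell_p$-norm steepest descent. arXiv:2605.10335, 2026.

D. Martínez-Rubio and F. Orabona. The radiant dissent of gradient descent methods. arXiv:2612.12891, 2026.

T. Massena, C. Friedrich, and M. Serrurier. From SGD to Muon: Adaptive optimization via Schatten-p norms. arXiv:2605.19781, 2026.

C. McCarthy. $c_p$. *Israel Journal of Mathematics*, 1967.

A. Nemirovski and Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Computational Mathematics and Mathematical Physics*, 1985.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

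K. Oikonomidis, J. Quan, E. Laude, and P. Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. *ICML*, 2025.

T. Pethick. When to use what Schatten-$p$ norm in deep learning? arXiv:2606.15268, 2026.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

T. van Erven, W. Kotłowski, and M. Warmuth. Follow the leader with dropout perturbations. *COLT*, 2014.

C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

J. Zhang and T. Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.

## A GEOMETRY OF A NORM MIXTURE

By Hölder's inequality, the mean of $x$ over any $k$ coordinates satisfies

$$|\text{mean}|\le\|x\|/N(k). \tag{4}$$

For $u\in[0,1/2]$, write $p=1/u\in[2,\infty]$, $q=1/(1-u)$, and

$$R_u=\max_{1\le k\le n}k^u/N(k)\ \ge1.$$

Call $u$ *admissible* for an integer $T\ge1$ if either $u=1/2$, or $T<n$ and $u\ge u_T$.

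**Lemma 1** (Comparison with one norm)**.**

*(i) $\|x\|_p\le R_u\|x\|$.*

*(ii) If $u$ is admissible, then $\|y\|\le\max\{\|y\|_p,\ (n/T)^{u-1/2}\|y\|_2\}$.*

*(iii) If $u$ is admissible, $e_1,\dots,e_T\in\mathbb R^n$ and $\sigma_i=(\sum_te_{t,i}^2)^{1/2}$, then $\|\sigma\|_q^2\le2T^{1-2u}\sum_t\|e_t\|_*^2$.*

*(iv) If $T<n$, some admissible $u$ has $R_u\le T^uD(T)$.*

*Proof.* (i) For $x\ne0$, the function $v\mapsto\log\|x\|_{1/v}$ is convex on $[0,1]$, with slopes in $[0,\log n]$. A supporting line at $u$ gives $k\in[1,n]$ with $\|x\|_r\ge k^{1/r-u}\|x\|_p$ for all $r\ge1$. Multiplying by $c_r$ and taking the supremum gives $\|x\|\ge N(k)k^{-u}\|x\|_p$.

(ii) If $1/r\le u$, then $c_r\|y\|_r\le\|y\|_p$. This settles $u=1/2$. Otherwise admissibility gives $c_r\le(n/T)^{u-1/r}$. The function $v\mapsto(n/T)^{u-v}\|y\|_{1/v}$ is log-convex, so on $[u,1/2]$ it is largest at an endpoint.

(iii) Choose $Y\ge0$ with $\|Y\|_p=1$ and $\langle Y,\sigma\rangle=\|\sigma\|_q$. Put $y_{t,i}=Y_ie_{t,i}/\sigma_i$, with $0/0=0$. Then $\sum_t\langle e_t,y_t\rangle=\|\sigma\|_q$ and $\sum_ty_{t,i}^2\le Y_i^2$. Since $p\ge2$, the sequence $(\|y_t\|_p)_t$ has $\ell_p$ norm at most 1. Hölder's inequality gives

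$$\sum_t\|y_t\|_p^2\le T^{1-2u},\qquad \sum_t\|y_t\|_2^2\le\|Y\|_2^2\le n^{1-2u}.$$

By (ii), $\sum_t\|y_t\|^2\le2T^{1-2u}$. Now apply Cauchy–Schwarz.

(iv) Take $u=\max\{u_T,F'_+(\log T)\}$. The concave function $us-F(s)$ is nondecreasing on $[0,\log T]$, so $R_u$ is attained at some $k\ge T$. If $u=u_T$, this gives $R_u=T^uD(T)$. Otherwise the right derivative at $\log T$ vanishes, and $R_u=T^u/N(T)\le T^uD(T)$. □

**Lemma 2** (Three blocks)**.** *Let $1\le T\le n/3$ be an integer. There are positive integers $k,b$ with $T+k+Tb\le n$, and numbers $a,a'>0$, such that*

$$\zeta:=\frac1{N(k)}\ge\frac{aD(T)}3,\qquad \frac{a'}{N(b)}\le3a, \tag{5}$$

$$a\Big(\frac{ak}T\Big)^\beta+a'\Big(\frac{a'k}{Tb}\Big)^\beta\ge1\qquad\text{for every real }\beta. \tag{6}$$

*Proof.* Let $u=u_T$, and let $k_*$ attain the maximum in (2). Set

$$b=\lfloor n/(3T)\rfloor,\qquad k=\min\{\lfloor k_*\rfloor,Tb\},\qquad a=(T/k)^u,\qquad a'=ab^u.$$

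Then $T\le k\le Tb\le n/3$, $b\ge n/(6T)$, and $k_*/6\le k\le k_*$. Hence $\zeta/a=(k/T)^u/N(k)\ge D(T)/\sqrt6$. Also

$$N(b)\ge N(n/T)/\sqrt6=(n/T)^u/\sqrt6\ge b^u/3.$$

This proves (5).

With $\vartheta=\beta-u(1+\beta)$, the two terms in (6) equal $(k/T)^\vartheta$ and $(k/(Tb))^\vartheta$. The first is at least 1 if $\vartheta\ge0$, and the second if $\vartheta\le0$. □

## B CONVEX LOWER BOUNDS

### B.1 A smooth maximum that breaks ties to the left

**Lemma 3.** *For every integer $T\ge1$ and $\delta>0$ there is a differentiable convex function $S_\delta:\mathbb R^T\to\mathbb R$ such that:*

*(i) $\max_jy_j-\delta\le S_\delta(y)\le\max_jy_j$;*

*(ii) $\nabla S_\delta(y)$ is a probability vector, and $\|\nabla S_\delta(y)-\nabla S_\delta(y')\|_1\le(162T/\delta)\|y-y'\|_\infty$;*

*(iii) $\partial_jS_\delta(y)=0$ whenever $y_j\le y_i$ for some $i<j$.*

*Proof. Step 1: a regularizer.* Let $\chi_l=2^{-|l|}/3$ for $l\in\mathbb Z$. Extend $\mu\in\mathbb R^T$ by zeros, and put $\nu=\chi*\mu$. Direct calculation gives $\mu_i=5\nu_i-2\nu_{i-1}-2\nu_{i+1}$. Therefore $\|\mu\|_1\le9\|\chi*\mu\|_1$ for every $\mu$.

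When $\mu$ is in the simplex, $\nu$ is a positive probability vector on $\mathbb Z$ with $\nu_{i+1}/\nu_i\in[1/2,2]$. Define

$$r(\mu)=\sum_{j=1}^Tj\mu_j+\sum_{i\in\mathbb Z}\nu_i\log\nu_i.$$

The tails of $\nu$ are exactly geometric. So $r$ is smooth in a neighborhood of the simplex and can be differentiated termwise.

*Step 2: curvature and ordered derivatives.* By Cauchy–Schwarz, the second derivative of $r$ in direction $d$ is

$$\sum_i\frac{(\chi*d)_i^2}{\nu_i}\ge\|\chi*d\|_1^2\ge\frac{\|d\|_1^2}{81}.$$

Moreover $\partial_jr=j+\sum_l\chi_l(1+\log\nu_{j+l})$, so

$$0<1-\log2\le\partial_{j+1}r-\partial_jr\le1+\log2<2. \tag{7}$$

In particular, $r$ varies by at most $2T$ on the simplex.

*Step 3: the conjugate.* With the maximum and minimum over the simplex, set

$$S_\delta(y)=\max_\mu\Big\{\langle\mu,y\rangle-\frac\delta{2T}\big(r(\mu)-\min r\big)\Big\}.$$

The penalty lies in $[0,\delta]$, which gives (i). It is $\delta/(162T)$-strongly convex in $\ell_1$. Hence the gradient is the unique maximizer, and (ii) holds. Finally, suppose $i<j$, $y_j\le y_i$ and $\mu_j>0$. By (7), moving mass from $j$ to $i$ strictly increases the objective. This gives (iii). □

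For $\zeta>0$ we also use the convex nondecreasing function

$$\theta(s)=\int_0^s\min\{1,(2r/\zeta)_+\}\,dr.$$

It vanishes for $s\le0$, and $\theta(\zeta/2)=\zeta/4$. If $G$ is $L_G$-smooth and $\|\nabla G\|_*\le B$, then $\theta\circ G$ is $(L_G+2B^2/\zeta)$-smooth.

It suffices to construct $f_0\in\mathcal F_{\rm cvx}(L_0,1)$ and bound its error divided by $L_0$. Indeed, $(LR^2/L_0)f_0(x/R)$ lies in $\mathcal F_{\rm cvx}(L,R)$, and both classes of trajectories are invariant under this scaling.

### B.2 The lower bound in Proposition 1

Let $y$ be the first $T$ coordinates of $x$, and let $\zeta=1/N(T)$. Set

$$f_0(x)=\theta\big(S_{\zeta/2}(\zeta\mathbf 1-y)\big).$$

This function is convex, nonnegative and $326T/\zeta$-smooth. It vanishes at the unit vector that equals $\zeta$ on the first $T$ coordinates and zero elsewhere.

By induction and Lemma 3(iii), a zero-respecting trajectory has $y_j(x_t)=0$ for $j\ge t$. Thus $f_0(x_t)\ge\zeta/4$ for $t\le T$. The error divided by the smoothness constant is at least $\zeta^2/(1304T)$. □

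### B.3 Proof of Theorem 1(a)

If $T>n/3$, then $\Gamma(T)\le\sqrt3$ and App. B.2 suffices. Otherwise take the parameters of Lemma 2.

*Step 1: the function.* Choose three disjoint sets of coordinates:

- $T$ spike coordinates, with values $y\in\mathbb R^T$;
- $k$ signal coordinates, with mean $z$;
- $T$ bulk groups of size $b$, with means $v\in\mathbb R^T$.

Write $\bar y,\bar v$ for the averages of $y,v$. Define

$$G(x)=\zeta-z+a\big(2S_{\zeta/(8a)}(y)-\bar y\big)+a'\big(2S_{\zeta/(8a')}(v)-\bar v\big),\qquad f_0=\theta\circ G.$$

Both functions are convex. By (4), (5) and Lemma 3(ii), $\|\nabla G\|_*\le\zeta+12a$. The smoothness constant of $G$ is at most

$$\frac{2592T}\zeta\Big(a^2+\frac{a'^2}{N(b)^2}\Big)\le\frac{25920\,Ta^2}\zeta.$$

So $f_0$ is $L_0$-smooth with $L_0=3\cdot10^4(\zeta^2+Ta^2)/\zeta$.

The vector equal to $\zeta$ on the signal and zero elsewhere has norm 1 and satisfies $G\le0$. It minimizes $f_0$, with value 0.

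*Step 2: an invariant.* We claim that at $x_t$, for each $t\le T$,

$$y_t=\dots=y_T,\qquad v_t=\dots=v_T,\qquad ay_T+a'v_T\ge z. \tag{8}$$

This holds at $x_1=0$. Suppose it holds up to time $t<T$, and put $\omega_s=\theta'(G(x_s))\ge0$. By Lemma 3(iii), the smooth maxima contribute nothing to $g_s$ at indices $j>s$. For all $s\le t$, the entries of $-g_s$ are therefore

$$\frac{\omega_s}k\ \text{ on the signal},\qquad \frac{\omega_sa}T\ \text{ on spikes }j>t,\qquad \frac{\omega_sa'}{Tb}\ \text{ on groups }j>t.$$

These three histories are nonnegative and proportional. A homogeneous step of degree $\beta$ thus takes the respective values

$$d,\qquad d\Big(\frac{ak}T\Big)^\beta,\qquad d\Big(\frac{a'k}{Tb}\Big)^\beta$$

for some $d\ge0$. By (6), the step satisfies (8) with $t+1$ in place of $t$. These conditions are preserved by sums, so $x_{t+1}$ satisfies them too.

*Step 3: the error.* Lemma 3(i) gives $2S_\delta(y)-\bar y\ge y_T-2\delta$. Together with (8), this yields

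$$G(x_t)\ge\zeta-z+ay_T+a'v_T-\zeta/2\ge\zeta/2.$$

Hence, by (5),

$$\frac{f_0(x_t)}{L_0}\ge\frac{\zeta^2}{12\cdot10^4(\zeta^2+Ta^2)}\ge c\min\Big\{1,\frac{D(T)^2}T\Big\}.\qquad\square$$

## C CONVEX UPPER BOUNDS

### C.1 A common outer loop

Scale so that $L=R=1$. Put $g_0=0$ and

$$M_t=\sum_{s\le t}sg_s,\qquad e_t=t(g_t-g_{t-1}),\qquad m_t=M_{t-1}+tg_{t-1}=M_t-e_t.$$

Both methods choose $\Delta_t$ from $g_1,\dots,g_{t-1}$, with $\Delta_1=x_1=0$. For $t\ge2$ they set

$$x_t=\Big(1-\frac2{t+1}\Big)x_{t-1}+\frac2{t+1}\Delta_t.$$

Let $V=\sum_{t\le T}\|e_t\|_*^2$ and $\mathrm{Reg}=\sum_{t\le T}t\langle g_t,\Delta_t-x^\star\rangle$. The next lemma is the conversion cited in §2.

**Lemma 4.** *If $\mathrm{Reg}\le B+V/8$ with $B\ge0$, then $f(x_T)-f^\star\le(2B+1/4)/T^2$.*

*Proof.* Put $A_t=t(t+1)/2$. Convexity gives $f(x_t)-f^\star\le\langle g_t,x_t-x^\star\rangle$. For $t\ge2$, convexity and smoothness give

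$$f(x_t)-f(x_{t-1})\le\langle g_t,x_t-x_{t-1}\rangle-\tfrac12\|g_t-g_{t-1}\|_*^2.$$

Multiply these inequalities by $t$ and $A_{t-1}$ respectively, and sum over $t$. We have $tx_t+A_{t-1}(x_t-x_{t-1})=t\Delta_t$, and $A_{t-1}\ge t^2/4$ for $t\ge2$. Therefore

$$A_T(f(x_T)-f^\star)\le\mathrm{Reg}-(V-\|e_1\|_*^2)/8.$$

Finally, $\|e_1\|_*=\|\nabla f(0)-\nabla f(x^\star)\|_*\le1$. □

### C.2 The upper bound in Proposition 1

Let $\Lambda=16T/N(T)^2$, and let $\Delta_t$ minimize $Q_t(x)=\langle m_t,x\rangle+\Lambda\Omega(x/2)$. This is the MN-step

$$\Delta_t=-2\operatorname{sign}(m_t)\,h(|m_t|/\lambda),\qquad \lambda=\Lambda/(2\rho).$$

*Step 1: growth of $\Omega$.* We show that

$$N(T)^2\|y\|^2\le1+T\Omega(y). \tag{9}$$

Suppose first that $\Omega(y)\le1/T$, so that $c_r\|y\|_r\le T^{-1/r}$ for all $r$. Fix $p$ with $c_p>0$. For $r\ge p$, we have $c_r\|y\|_r\le\|y\|_p\le T^{-1/p}/c_p$. For $r\le p$, the same bound follows from $T^{-1/r}\le T^{-1/p}$ and $c_p\le1$. Optimizing over $p$ gives $\|y\|\le1/N(T)$.

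If instead $T\Omega(y)=s^2\in(1,\infty)$, then $\Omega(y/s)\le1/T$, so $\|y\|\le s/N(T)$. This proves (9).

*Step 2: stability.* For $p\ge2$, Clarkson's inequality reads

$$\|x\|_p^p+\|y\|_p^p\ge2\|(x+y)/2\|_p^p+2\|(x-y)/2\|_p^p. \tag{10}$$

Apply it to $x/2$ and $\Delta_t/2$, and use $Q_t((x+\Delta_t)/2)\ge Q_t(\Delta_t)$. With (9), this gives

$$Q_t(x)-Q_t(\Delta_t)\ge2\Lambda\,\Omega\big((x-\Delta_t)/4\big)\ge2\|x-\Delta_t\|^2-2\Lambda/T.$$

*Step 3: telescope.* Let $W_t=\min_x\{\langle M_t,x\rangle+\Lambda\Omega(x/2)\}$, so that $W_0=0$. Since $M_t=m_t+e_t$, Step 2 gives

$$W_t\ge Q_t(\Delta_t)+\langle e_t,\Delta_t\rangle-\frac{\|e_t\|_*^2}8-\frac{2\Lambda}T\ge W_{t-1}+t\langle g_t,\Delta_t\rangle-\frac{\|e_t\|_*^2}8-\frac{2\Lambda}T.$$

Also $W_T\le\langle M_T,x^\star\rangle+\Lambda/2$. Hence $\mathrm{Reg}\le40T/N(T)^2+V/8$. Lemma 4 and $N(T)^2\le T$ finish the proof. □

### C.3 Proof of Theorem 1(b)

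A power link with $\beta<1$ is not Lipschitz at zero. We smooth it by averaging over perturbations of the momentum weights.

Fix an admissible $u$. Let $\psi(s)=|s|^q/q$ and $\psi'(s)=\operatorname{sign}(s)|s|^{q-1}$, with $\psi'(0)=0$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent and uniform on $[-1/3,1/3]$. With $\psi'$ acting coordinatewise, define

$$\boxed{\xi_t=\sum_{s\le t}\varepsilon_se_s,\qquad d_t=\mathbb E\,\psi'(m_t+\xi_{t-1}),\qquad \Delta_t=-\eta d_t.}$$

The method uses the expectation, so its iterates and the vectors $e_s$ are deterministic.

*Step 1: this is a power method.* For $s\le t-2$, the coefficient of $g_s$ in $m_t+\xi_{t-1}$ is

$$s(1+\varepsilon_s)-(s+1)\varepsilon_{s+1}\ge(s-1)/3\ge0.$$

The coefficient of $g_{t-1}$ is positive. Thus $\Delta_t$ is the mean of a bounded random power step of exponent $q-1$. In finite dimension, the mean of a bounded random vector lies in the convex hull of its range. So $\Delta_t$ is a finite sum of such steps.

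*Step 2: second differences.* Let $\sigma_{t,i}^2=\sum_{s\le t}e_{s,i}^2$. Fix a coordinate and drop its index. We show that for all real $m$ and $|e|\le|e_t|$,

$$\mathbb E\big[\psi(m+\xi_{t-1}+e)+\psi(m+\xi_{t-1}-e)-2\psi(m+\xi_{t-1})\big]\le34(\sigma_t^q-\sigma_{t-1}^q). \tag{11}$$

We may assume $e_t\ne0$. Concavity of $s^{q/2}$ gives $e_t^2\sigma_t^{q-2}\le2(\sigma_t^q-\sigma_{t-1}^q)$. So it suffices to bound the left side by $17e_t^2\sigma_t^{q-2}$.

Suppose $|e_t|\ge\sigma_{t-1}$. For every $x$ and $s>0$ we have $\psi'(x+s)-\psi'(x-s)\le2s^{q-1}$. Integrating over $s\in[0,|e|]$ bounds the second difference by $2|e_t|^q\le2\sqrt2\,e_t^2\sigma_t^{q-2}$.

Suppose instead that $\sigma:=\sigma_{t-1}>|e_t|$. Then $\xi_{t-1}$ has a log-concave density with variance $\sigma^2/27$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5), here $\sqrt{27}/\sigma$.

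The measure $\psi''$ has mass $2\sigma^{q-1}$ on $[-\sigma,\sigma]$, and density at most $\sigma^{q-2}$ elsewhere. This includes $q=1$, where it is a point mass. Hence the function $m\mapsto\mathbb E\psi(m+\xi_{t-1})$ has distributional second derivative at most

$$(2\sqrt{27}+1)\sigma^{q-2}\le17\sigma_t^{q-2},$$

where we used $\sigma\ge\sigma_t/\sqrt2$. This proves (11).

*Step 3: telescope.* Return to vectors, and put

$$\Psi_t(m)=\mathbb E\|m+\xi_t\|_q^q/q,\qquad \delta_t=34\big(\|\sigma_t\|_q^q-\|\sigma_{t-1}\|_q^q\big).$$

By (11) and the symmetry of $\varepsilon_t$, we have $\Psi_t\le\Psi_{t-1}+\delta_t/2$ everywhere.

The vector $d_t$ is a subgradient of $\Psi_{t-1}$ at $m_t$. Add the subgradient inequalities for the points $M_{t-1}$ and $m_t-e_t$, and then use (11):

$$\begin{aligned}
t\langle g_t,d_t\rangle&\ge2\Psi_{t-1}(m_t)-\Psi_{t-1}(m_t-e_t)-\Psi_{t-1}(M_{t-1})\\
&\ge\Psi_{t-1}(M_t)-\Psi_{t-1}(M_{t-1})-\delta_t\\
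&\ge\Psi_t(M_t)-\Psi_{t-1}(M_{t-1})-\tfrac32\delta_t.
\end{aligned}$$

Sum over $t$. Jensen's inequality gives $\Psi_T(M_T)\ge\|M_T\|_q^q/q$, and Lemma 1(i) gives $\|x^\star\|_p\le R_u$. Therefore

$$\mathrm{Reg}\le R_u\|M_T\|_q-\frac\eta q\|M_T\|_q^q+51\eta\|\sigma_T\|_q^q.$$

*Step 4: balance the step.* Set

$$K=2T^{1-2u},\qquad s=408R_uK,\qquad \eta=R_us^{1-q}.$$

The first two terms sum to at most $R_us$, because $r-r^q/q\le1$ for $r\ge0$. By $r^q\le1+r^2$ and Lemma 1(iii), the third is at most

$$51R_us(1+KV/s^2)=51R_us+V/8.$$

Lemma 4, with $B=52R_us$, now gives

$$f(x_T)-f^\star\le10^5\,\frac{R_u^2}{T^{1+2u}}\qquad\text{for every admissible }u. \tag{12}$$

By Lemma 1(iv), a suitable $u$ makes this at most $10^5D(T)^2/T$. When $D(T)^2>T$, stay at the origin instead, where the error is at most $1/2$. □

## D PROOF OF THEOREM 2

*Part (a), upper bound.* Put $t=\log T$ and $l=\log(n/T)$. The term $k=T$ in (2) equals 1. For $x=\log k>t$, the logarithm of the term is

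$$(u_T-s)(x-t),\qquad s=\frac{F(x)-F(t)}{x-t}\ge\frac{F(x)}x\ge0.$$

If $x\ge l$, convexity gives $s\ge F(l)/l=u_T$, so the logarithm is nonpositive. If $t<x<l$, then

$$u_Tl=F(l)\le F(x)+\frac{l-x}2\le sl+\frac{l-x}2.$$

Consequently

$$(u_T-s)(x-t)\le\frac{(l-x)(x-t)}{2l}\le\frac{(l-t)^2}{8l}=\frac{\alpha(\tau)}2\log n.$$

*Part (a), sigmoid weights.* For $\tau\ge1/2$ use $\Gamma\ge1$. Otherwise take $k=\sqrt n$ in (2). By (3), $N(k)=N(T)=1$ and $N(n/T)^2\ge n^{1/2-\tau}/2$. With $\vartheta=(1-2\tau)/(2(1-\tau))\le1/2$,

$$\Gamma(T)^2\ge(\sqrt n/T)^{2u_T}=N(n/T)^{2\vartheta}\ge n^{\alpha(\tau)}/\sqrt2.$$

*Part (b).* Take $T=\lfloor n^{\tau_\star}\rfloor$. Then $N(T)=1$, and part (a) gives $\Gamma(T)^2\ge n^{\tau_\star}/\sqrt2\ge T/\sqrt2$. Apply Theorem 1(a) and Proposition 1.

*Part (c).* Let $T'=T\lceil n^{\tau_\star}\rceil$. If $T'<n$, part (a) gives $\Gamma(T')^2\le n^{\tau_\star}\le T'/T$. Theorem 1(b) then suffices, since $N(T')\ge N(T)$.

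If $T'\ge n$, use (12) with $u=1/2$. Here $R_u=\sqrt n/N(n)$, so $R_u^2/T'^2\le1/(TN(T)^2)$. □

## E NONCONVEX BOUNDS

We identify linear forms with vectors.

**Lemma 5** (Constant gradients)**.** *Let $z(x)$ be the mean over $k$ coordinates, let $\zeta=1/N(k)$, and let $\ell$ be a linear form in the other coordinates. Consider a deterministic method that sees only gradients. Suppose that for every $\kappa>0$, when fed the constant gradient $-\kappa(z+\ell)$, it produces iterates with $\ell(x_t)\ge z(x_t)\ge0$. Then some $f\in\mathcal F(L,\Delta_f)$ has*

$$\min_{t\le T}\|\nabla f(x_t)\|_*^2\ge\frac{L\Delta_f\,\zeta^2}{12(\zeta^2+T\|\ell\|_*^2)}.$$

*Proof. Step 1: fix the trajectory.* Put

$$L_0=\frac{12(\zeta^2+T\|\ell\|_*^2)}\zeta,\qquad R^2=\frac{\Delta_fL_0}{\zeta L},\qquad \kappa=\frac{\Delta_f}{\zeta R}.$$

Run the method on the constant gradient, and let $P=\{\ell(x_t)/R:t\le T\}$.

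*Step 2: fit a function.* Define $U$ by $U(0)=0$ and

$$U'(s)=-1+2\min\{1,\ 4T\operatorname{dist}(s,P)/\zeta\}.$$

Then $|U'|\le1$, $U'=-1$ on $P$, and $U'$ is $8T/\zeta$-Lipschitz. The function $1-U'$ is bounded by a sum of $T$ tents, each of area $\zeta/(2T)$. Hence $U(s)\ge s-\zeta/2$ for $s\ge0$.

With $\theta$ from App. B.1, set

$$f_0(x)=\theta\big(\zeta-z(x)+U(\ell(x))\big),\qquad f(x)=(\Delta_f/\zeta)f_0(x/R).$$

The smoothness constant of $f_0$ is at most $(8T\|\ell\|_*^2+2(\zeta+\|\ell\|_*)^2)/\zeta\le L_0$. Also $f_0\ge0$ and $f_0(0)\le\zeta$. Thus $f\in\mathcal F(L,\Delta_f)$.

*Step 3: consistency.* At each $x_t/R$, the argument of $\theta$ is at least $\zeta/2$, so $\theta'=1$. Since $U'=-1$ there, $\nabla f(x_t)=-\kappa(z+\ell)$. The method therefore follows the same trajectory on $f$.

Testing against the indicator of the $k$ coordinates gives $\|\nabla f(x_t)\|_*\ge\kappa\zeta$. Finally, $(\kappa\zeta)^2=L\Delta_f\zeta/L_0$. □

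**Proof of Theorem 3.** Take the blocks of App. B.3 with the parameters of Lemma 2 for horizon 1. There is one spike $y$ and one bulk mean $v$. Set $\ell=ay+a'v$. By (4) and (5), $\|\ell\|_*\le4a\le12\zeta/\Gamma(1)$.

Under the constant gradient $-\kappa(z+\ell)$, every homogeneous step has $\ell\ge z\ge0$, by (6). The same holds for sums of steps. Lemma 5 gives the lower bound.

For the upper bounds, let $|\cdot|$ be any norm with $\|x\|\le|x|\le A\|x\|$. Steepest descent in $|\cdot|$, with step length $|g_t|_*/L$, decreases $f$ by at least

$$\frac{|g_t|_*^2}{2L}\ge\frac{\|g_t\|_*^2}{2LA^2}.$$

Hence $\min_{t\le T}\|g_t\|_*^2\le2A^2L\Delta_f/T$. For $\ell_p$ with $p=1/u_1$, Lemma 1(i) and (ii) at horizon 1 give $A=R_{u_1}=\Gamma(1)$, because $n^{u_1-1/2}\|x\|_2\le\|x\|_p$. For the gauge of (1), $A=2$. The bound $\|g_1\|_*^2\le2L\Delta_f$ always holds. □

**Proof of Proposition 2.** Put $k=\rho$, $b=n-k$ and $r=3(k/n)^{3/4}$. Let $v$ be the mean over the last $b$ coordinates, and set $\ell=(rb/k)v$. By (3) and (4),

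$$\zeta=1,\qquad \|\ell\|_*^2\le2r^2b/k\le18\sqrt{k/n}.$$

The constant gradient has entries $-\kappa/k$ on the first $k$ coordinates and $-\kappa r/k$ on the rest. Since $r^2\le k/n$, the RMS rule gives $\lambda\le(\kappa/k)\sqrt{2k/n}$. The momentum buffer is the gradient times a factor of at least 1.

With learning rate $\eta$, the mean $z$ increases by an amount in $[0,\eta]$. Since $h(s)\ge s/2$ on $[0,1]$, the mean $v$ increases by at least

$$\eta\,h\big(r\sqrt{n/(2k)}\big)\ge\eta(r/3)\sqrt{n/k}.$$

Because $b\ge n/2$, the form $\ell$ increases by at least $\eta r^2(n/k)^{3/2}/6\ge\eta$. Lemma 5 applies. □

## F PROOF OF COROLLARY 1

For every $p$, the $\ell_p$ norm of the diagonal of a matrix is at most its Schatten-$p$ norm. So taking the diagonal is a contraction in the mixed norm, and on diagonal matrices both the norm and its dual agree with their vector versions.

The lift $X\mapsto f(\operatorname{diag}X)$ therefore preserves convexity and the bounds $L$, $R$ and $\Delta_f$. Its gradients are diagonal, and a spectral power step acts on a diagonal matrix as a coordinatewise power step. All iterates stay diagonal, so the lower bounds transfer.

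For the upper bounds, (9) and the norm comparisons in App. E apply directly to singular values. Inequality (10) holds for Schatten-$p$ norms with $p\ge2$ (McCarthy, 1967). By von Neumann's trace inequality, the minimizer in App. C.2 is the matrix MN-step. The proofs are otherwise unchanged. □
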